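\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem*{Rem}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\title{Bandwidth and variable selection by stagewise empirical\\ risk minimization with higher-order heat kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stagewise empirical risk minimization adjusts a parametric regression fit by adding one word of a dictionary at a time. It is expected to choose bandwidths and variables by itself, but its general risk bounds stop at order $n^{-1/2}$ and address neither choice. We prove that it makes both choices when the words are reflected kernels with Fourier transform $\exp(-|\omega|^{2\nu})$, with free coefficients and a fine grid of bandwidths. The required adjustment is a sum of boundedly many $d$-variate components out of $J$ candidates, each with Sobolev smoothness above $d/2$ after reflection. We assume a regular design density, irrelevant covariates that are nearly independent of the relevant ones, and a parametric fit within $O(\sqrt{\log(nJ)/n})$ of its limit. With high probability, the early-stopped algorithm never selects an irrelevant variable. It estimates each component of unknown Besov smoothness $s\in(d/2,\nu)$ with squared error $O(\{\log(nJ)/n\}^{2s/(2s+d)})$, which is minimax up to a logarithm when $J$ is polynomial in $n$. For $d/2<s<\nu-d/2$, the same rate holds at a point under local H\"older smoothness. The order $\nu$ may be arbitrarily large. The results cover the squared loss. They also cover the logistic, Poisson and other Bregman losses when the limit of the parametric fit is within a small fixed divergence of the truth. The proof shows that optimizing the bandwidth turns each greedy step into a descent step for a family of weighted Sobolev norms.
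\end{abstract}

\section{Introduction}
A parametric regression model is easy to interpret, but it is rarely exactly right. One remedy is to keep the parametric fit and add a nonparametric adjustment, as in \citet{FWF}. \citet{MN} build this adjustment by stagewise empirical risk minimization, following \citet{Kl}, \citet{NE}, \citet{YN} and \citet{NN}. At each stage, the current adjustment is shrunk and the best word of a dictionary is added to it.

They point to two uses of the dictionary. If it contains kernels of many bandwidths, the algorithm should choose the smoothing parameter. If it contains univariate words for every covariate, the algorithm should choose the variables. For example, when a centered covariate enters the regression function through its square, a linear LASSO fit tends to discard it, and the adjustment ought to recover it. Their numerical work supports these uses in several settings. Their theorem bounds the risk after $I$ stages by an approximation error plus terms of orders $n^{-1/2}$ and $I^{-1}$. Such a bound cannot give the rate $n^{-2s/(2s+d)}$ for any smoothness $s>d/2$. They leave the theory of variable selection as an open question.

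The same barrier appears in the general theory of greedy algorithms. The risk bounds of \citet{BCDD} are at best of order $(\log n/n)^{1/2}$. For some dictionaries, the greedy approximation error is no better than $I^{-1/2}$ even when the target is a sum of two words \citep{DT}. Without shrinkage, the worst-case exponent on the convex hull is only $0.182\ldots$ \citep{KS}. The difficulty is that old coefficients are never refitted. Each word leaves an error of its own, which may call for narrower words, which leave rougher errors in turn.

We show that, for suitable kernels, the search over bandwidths prevents this. Let $A=(-\Delta)^\nu$, and let $\phi_t$ be the kernel of $e^{-tA}$ at a fixed center, normalized in $L_2$. The case $\nu=1$ is the Gaussian kernel. Suppose that an interior value of $t$ maximizes the correlation $\alpha=\ip{r}{\phi_t}$ with a smooth residual $r$. Since $\partial_t\phi_t=-A\phi_t+\ip{\phi_t}{A\phi_t}\phi_t$, we get $\ip{r}{A\phi_t}=\alpha\ip{\phi_t}{A\phi_t}$, and therefore
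\begin{equation}\label{eq:idea}
\ip{r-\alpha\phi_t}{A(r-\alpha\phi_t)}=\ip{r}{Ar}-\alpha^2\ip{\phi_t}{A\phi_t}.
\end{equation}
A step chosen only to improve the fit thus also makes the residual smoother. We prove a version of \eqref{eq:idea} that can be localized in space and that tolerates noise, an unknown design density, dependent covariates and a nonquadratic loss. Under assumptions (A1)--(A5) of Section \ref{sec:theo}, it has three consequences.
\begin{enumerate}[label=(\roman*)]
\item Each additive component is estimated at the near-minimax rate for its own unknown smoothness $s\in(d/2,\nu)$. This includes spatially inhomogeneous Besov classes. For $s<\nu-d/2$ the estimator also adapts at each point (Theorem \ref{thm:rate}).
\item Irrelevant variables are never selected, and every component sufficiently above the noise level is selected (Theorem \ref{thm:sel}).
\item With the shrinkage sequence of \citet{MN}, the algorithm stops after $O(\sqrt{n/\log n})$ stages. Without shrinkage, it stops after $O((n/\log n)^{d/(2s+d)})$ stages if all components have smoothness $s$ (Theorem \ref{thm:sel}).
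\end{enumerate}
Our dictionary differs from theirs: the coefficients are free, the kernels are reflected at the boundary, and the bandwidth grid grows with $n$. For losses other than the squared loss, the parametric guess must also be within a small fixed divergence of the truth.

Rates of this kind are classical for procedures designed to attain them, such as wavelet shrinkage \citep{DJ} and local bandwidth selection \citep{LMS}. Componentwise rates in additive models are studied by \citet{GM} and \citet{GMW}. Among iterative methods, boosting with a fixed linear smoother is minimax on Sobolev classes \citep{BY}, but it involves no choice of words. Greedy algorithms that refit all coefficients can converge faster than $I^{-1/2}$ \citep{SX,LZ}, as can greedy interpolation along a prescribed sequence of scales \citep{AIMW}. \citet{XCT} prove local adaptivity, under structural assumptions, for piecewise constant CART fits with a stopping rule similar to ours. \citet{HR} obtain optimal approximation by Gaussians of variable width from a wavelet expansion of the target. We know of no published result that gives spatially adaptive rates of arbitrary order for greedy selection among kernels of all bandwidths without refitting.

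Several ingredients have precedents. Combining a bound on local averages of the residual with a smoothness bound goes back to Nemirovski; see \citet{GLM}. \citet{CS} use a decreasing Dirichlet norm to analyze a different nonlinear expansion. Our treatment of dependent covariates uses the projection equations of \citet{MLN}, and our treatment of irrelevant words follows the pattern of \citet{Tr}.

Section \ref{sec:risk} fixes the risk and Section \ref{sec:est} defines the estimator. Section \ref{sec:theo} states the results, Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes. The proofs are in the Appendix.

\section{Bregman risk functions}\label{sec:risk}
Let $\D=[0,1]^d$. We observe $n\ge3$ independent copies $(Y_i,X_i)$ of $(Y,X)$, where $X=(X^1,\dots,X^J)\in\D^J$ consists of $J$ blocks. The case $J=1$ is unrestricted $d$-variate regression, and the case $d=1$ leads to an additive model with $J$ covariates. We write $P$ for expectation and $P_n$ for the sample mean. The target is $\mu(x)=\mathbb{E}[Y\mid X=x]$.

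Let $U$ be strictly convex, with derivative $u$ and convex conjugate $b=U^*$, so that $b'=u^{-1}$. We assume $b\in C^\infty(\R)$ and $b''>0$. The choices $b(t)=t^2/2$, $\log(1+e^t)$ and $e^t$ give normal, Bernoulli and Poisson regression. Put $\eta^*=u(\mu)$. The divergence and the empirical risk of a predictor $\eta$ are
\[
D_U(\mu,u^{-1}(\eta))=P[b(\eta)-b(\eta^*)-\mu(\eta-\eta^*)],\qquad
\widehat L(\eta)=P_n[b(\eta)-Y\eta].
\]
Inner products and $L_p$-norms refer to Lebesgue measure. Throughout,
\[
\eps_n=\sqrt{\log(nJ)/n}.
\]

\section{Semiparametric estimators}\label{sec:est}
Fix an integer $\nu>d/2$. Let $e_\omega(x)\propto\prod_{l=1}^d\cos(\pi\omega_lx_l)$, $\omega\in\{0,1,\dots\}^d$, be the orthonormal cosine basis of $L_2(\D)$, and let $Ae_\omega=|\pi\omega|^{2\nu}e_\omega$. The operator $K_h=\exp(-h^{2\nu}A)$ has the kernel
\[
K_h(x,z)=\sum_\omega e^{-|\pi h\omega|^{2\nu}}e_\omega(x)e_\omega(z).
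\]
This is the kernel of order $2\nu$ with Fourier transform $\exp(-|\omega|^{2\nu})$, scaled to bandwidth $h$ and reflected at the faces of $\D$. Put $\phi_{z,h}=K_h(\cdot,z)/\|K_h(\cdot,z)\|_2$. With $h_n=\{\eps_n^2\log(1/\eps_n)\}^{1/d}$, define
\begin{align*}
\mathbb{H}&=\{(1+1/\log n)^{-l}: l=0,1,\dots\}\cap[h_n,1],\\
\cD&=\{1\}\cup\{x\mapsto\phi_{X_i^j,h}(x^j): i\le n,\ j\le J,\ h\in\mathbb{H}\}.
\end{align*}
This dictionary has $O(nJ\log^2n)$ words. Choose a threshold $\lambda>0$ and any sequence $\pi_k\in[0,1]$ tending to zero.
\begin{description}
\item[$\langle Step~1\rangle$] Fit a parametric predictor $\widehat m=m(\cdot,\widehat\theta)$, and put $\xi_0=0$.
\item[$\langle Step~2\rangle$] For $k=1,2,\dots$, put $\xi_k'=(1-\pi_k)\xi_{k-1}$ and find
\[
(\alpha_k,\phi_k)\in\mathop{\rm argmin}_{\alpha\in\R,\ \phi\in\cD}\widehat L(\widehat m+\xi_k'+\alpha\phi).
\]
Write the decrease from $\widehat L(\widehat m+\xi_k')$ as $\Gamma_k^2/2$, with $\Gamma_k\ge0$. If $\Gamma_k\ge\lambda$, put $\xi_k=\xi_k'+\alpha_k\phi_k$ and continue. Otherwise stop, with $\widehat I=k-1$ and $\widehat\xi=\xi_k'$.
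\item[$\langle Step~3\rangle$] Return $\widehat\mu=u^{-1}(\widehat m+\widehat\xi)$.
\end{description}
For $\pi_k=\tau/(k-1+\tau)$ with $\tau\ge2$, this is the iteration of \citet{MN} for additive adjustment, applied to the scalar multiples of the words in $\cD$. For $\pi_k=0$, it is greedy boosting. The same data are used in all steps.

Write $\widehat\xi=\widehat f_0+\sum_j\widehat f_j(x^j)$, with $\widehat f_0$ constant and $\int\widehat f_j=0$ for $j\ge1$. Let $\mathcal{C}_j$ be the number of nonconstant words among $\phi_1,\dots,\phi_{\widehat I}$ that belong to block $j$.

\section{Theoretical results}\label{sec:theo}
Put $\|g\|_{H^t}^2=\sum_\omega(1+|\omega|)^{2t}\ip{g}{e_\omega}^2$. This is a Sobolev norm of the reflection of $g$, that is, of its extension that is even and $2$-periodic in each coordinate. Fix $L\ge1$ and $\sigma=d/2+\vartheta$ with $0<\vartheta<1/2$. Let $S$ be a set of blocks with $1\le|S|\le L$, and let $\cH$ be the Hilbert tensor product of the spaces $H^\sigma$ over $j\in S$. We call $g=g_0+\sum_{j\in S}g_j(x^j)$ \emph{additive}, where $g_0$ is constant and $\int g_j=0$ for $j\in S$. Our assumptions involve a small constant $\kappa$, fixed in Theorem \ref{thm:path}.
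\begin{enumerate}[label=(A\arabic*)]
\item $\mathbb{E}[\exp(|Y-\mu(X)|/L)\mid X]\le2$.
\item $\eta^*=m^*+f$, where $m^*=m(\cdot,\theta^*)$ is nonrandom and $f$ is additive, with $|f_0|\le L$ and $\|f_j\|_{H^\sigma}\le L$.
\item $X^S=(X^j)_{j\in S}$ has a density $q\ge1/L$ with $\|q\|_{\cH}\le L$. For $j\notin S$, the density of $X^j$ lies in $[1/L,L]$, and the conditional density of $X^S$ given $X^j=x$ satisfies $\|q(\cdot\mid x)-q\|_{\cH}\le\kappa$ for all $x$.
\item Either $b(t)=t^2/2$, or $m^*$ is additive with the same bounds as $f$ and $D_U(\mu,u^{-1}(m^*))\le\kappa$.
\item $\|\widehat m-m^*\|_\infty\le L\eps_n$ with probability at least $1-\varrho_n$.
\end{enumerate}
The errors may be heteroscedastic. The blocks in $S$ may depend on each other, and the remaining blocks may depend on each other arbitrarily. For a linear predictor, (A5) follows from an $\ell_1$-error bound of order $\eps_n$ for $\widehat\theta$. Such bounds are standard for the LASSO under bounded sparsity and a compatibility condition \citep{BG}.

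We measure functions on $\D$ in two ways. The first is
\[
\|g\|_*=\sup_{z\in\D,\ 0<h\le1}|\ip{g}{\phi_{z,h}}|.
\]
For additive $g$ we put $\|g\|_*=|g_0|+\sum_j\|g_j\|_*$, and similarly for the norms $H^{\pm\sigma}$. The second is a weighted energy. With $Q_h=(h^{2\nu}A)^3K_h$, let
\[
\cE_w(g)=\int_0^\infty\!\!\int_\D w(x,h)|Q_hg(x)|^2\,dx\,\frac{dh}{h},\qquad \bar w=\sup_xw(x,1).
\]
Adding a constant to $g$ does not change its energy. We call a finite positive weight $w$ \emph{$\delta$-admissible} if, for some positive measures $\Pi_x$ and all $x,z,h$,
\begin{gather}
w(x,h)=\int_{(0,\infty]}(1-e^{-t/h^{2\nu}})\,\Pi_x(dt),\label{eq:W1}\\
|w(x,h)-w(z,h)|\le\delta(1+|x-z|/h)^{2\nu}w(z,h).\label{eq:W2}
\end{gather}
For example, $w=h^{-2s}$ is admissible for $0\le s<\nu$. Its energy is equivalent to $\|g\|_{H^s}^2$ when $\int g=0$. The first lemma is the stable and local form of \eqref{eq:idea}.

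\begin{Lem}\label{lem:step}
For each $M\ge1$ there are $\delta\in(0,1)$ and $C$, depending only on $(d,\nu,M)$, with the following properties. Let $w$ be $\delta$-admissible, and let $g\in L_2(\D)$ and $\alpha\ne0$ satisfy $\cE_w(g)<\infty$ and $\|g\|_*\le M|\alpha|$. Let $\phi=\phi_{z,h}$ with $h\le1$.
\begin{enumerate}[label=(\roman*)]
\item $\cE_w(g-\alpha\phi)\le\cE_w(g)+C\alpha^2w(z,h)$.
\item If $h\le\delta$, $\ip{g}{\phi}/\alpha\ge1-\delta$, and $\ip{g}{\phi_{z,a}}/\alpha\le1+\delta$ for all $a\in[h,h/\delta]$, then $\cE_w(g-\alpha\phi)\le\cE_w(g)$.
\end{enumerate}
\end{Lem}

The second lemma converts energy bounds into error bounds. For a dyadic cube $R\subset\D$ of side $2^{-i_R}$, call $R\times(2^{-i_R-1},2^{-i_R}]$ its \emph{box}. Let $a_R(g)^2$ be the integral of $|Q_hg(x)|^2\,dx\,dh/h$ over this box. For
\[
\beta=\frac{2d}{2s+d}<p\le2,
\]
let $\cB_p^s(L')$ consist of the $g\in L_2(\D)$ such that
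\[
\Big\{\sum_{R:\,i_R=i}a_R(g)^p\Big\}^{1/p}\le L'2^{-i(s+d/2-d/p)},\qquad i=0,1,\dots.
\]
This is a Besov condition of type $B^s_{p,\infty}$; see Proposition \ref{prop:ex}.

\begin{Lem}\label{lem:besov}
Let $0<s<\nu$, $0<\delta<1$ and $g\in\cB_p^s(L')$. Suppose that $r\in L_2(\D)$ satisfies $\cE_w(r)\le\cE_w(g)+L'\bar w$ for every $\delta$-admissible $w$. Then
\[
\Big\|r-\int r\Big\|_2^2\le C\|r\|_*^{4s/(2s+d)},\qquad C=C(d,\nu,\delta,s,p,L').
\]
\end{Lem}

Our main theorem says that all these energies remain controlled along the path computed from the data.

\begin{Thm}\label{thm:path}
There are positive constants $\kappa,\delta,C$, depending only on $(b,d,\nu,\sigma,L)$, with the following property. Assume (A1)--(A5) and $\eps_n/\kappa\le\lambda\le1$. With probability at least $1-1/n-\varrho_n$, the algorithm is well defined, stops, and adds no word from a block outside $S$. On the same event, for every $k\le\widehat I+1$, the error $r=f-\xi_k'$ satisfies
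\begin{equation}\label{eq:path}
\|r\|_*\le C\max(\Gamma_k,\lambda),\qquad \cE_w(r_j)\le\cE_w(f_j)+C\bar w
\end{equation}
for all $j\in S$ and all $\delta$-admissible $w$.
\end{Thm}

The weight in \eqref{eq:path} can be fitted to the unknown $f_j$, because the algorithm does not use it. In the next two theorems, $C$ may also depend on $(s,p,L')$. The estimator, $\kappa$ and the event do not depend on these parameters.

\begin{Thm}[Bandwidth selection]\label{thm:rate}
Under the assumptions and on the event of Theorem \ref{thm:path}, the following hold for each $j\in S$.
\begin{enumerate}[label=(\roman*)]
\item If $f_j\in\cB_p^s(L')$ with $d/2<s<\nu$, then
\[
\|\widehat f_j-f_j\|_2^2\le C\lambda^{4s/(2s+d)}.
\]
If all components lie in this class, then $D_U(\mu,\widehat\mu)\le C\lambda^{4s/(2s+d)}$.
\item Let $x_0\in\D$ and $d/2<s<\nu-d/2$. If
\begin{equation}\label{eq:holder}
|Q_hf_j(x)|\le L'h^s\quad\text{for }|x-x_0|\le1/L'\text{ and }h\le1,
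\end{equation}
then $|\widehat f_j(x_0)-f_j(x_0)|^2\le C\lambda^{4s/(2s+d)}$.
\end{enumerate}
\end{Thm}

Take $\lambda=\eps_n/\kappa$ and let $J$ grow at most polynomially. The bounds are then of order $(\log n/n)^{2s/(2s+d)}$. In (i), this is within a logarithm of the minimax rate for one component when all the others are known \citep{St}. The range includes $p<2$, where linear smoothers are known to lose a power of $n$ in the white noise model \citep{DJ}. In (ii), it is the optimal adaptive rate at a point, including the logarithm \citep{Le}. Neither componentwise bound asks more of the other components than (A2).

\begin{Thm}[Variable selection and number of words]\label{thm:sel}
Under the assumptions and on the event of Theorem \ref{thm:path}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\{j\in S:\|f_j\|_*>C\lambda\}\subset\{j:\mathcal{C}_j>0\}\subset S$.
\item If $f=0$, then $\widehat I=0$ and $\widehat\mu$ equals the parametric estimator.
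\item If $\pi_k=\tau/(k-1+\tau)$ with $\tau\ge2$, then $\widehat I\le C\tau/\lambda$.
\item If $\pi_k=0$ and all $f_j\in\cB_p^s(L')$ with $d/2<s<\nu$, then $\widehat I\le C\lambda^{-2d/(2s+d)}$.
\end{enumerate}
\end{Thm}

By (i), a component of fixed nonzero shape is detected once its amplitude exceeds a constant multiple of $\lambda$. The two lemmas also give a noise-free result for the matching pursuit of \citet{MZ}.

\begin{Cor}\label{cor:mp}
Let $0<s<\nu$ and $g\in\cB_p^s(L')$ with $\|g\|_2\le L'$. Put $r^{(0)}=g$ and $r^{(k)}=r^{(k-1)}-\ip{r^{(k-1)}}{\phi_k}\phi_k$, where $\phi_k$ maximizes $|\ip{r^{(k-1)}}{\phi_{z,h}}|$ over $z\in\D$ and $0<h\le1$. Then $\|r^{(k)}\|_2\le Ck^{-s/d}$ for all $k\ge1$, with $C=C(d,\nu,s,p,L')$.
\end{Cor}

\section{Examples}\label{sec:ex}
The conditions above follow from familiar ones.

\begin{prop}\label{prop:ex}
Let $0<s<\nu$. In each case below, $L'$ depends on the function only through a bound on the stated norms.
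\begin{enumerate}[label=(\roman*)]
\item If $1\le p\le2$, $p>\beta$ and the reflection of $g$ lies in the periodic Besov space $B^s_{p,\infty}$, then $g\in\cB_p^s(L')$.
\item If $d=1$, $s>1/2$ and $g$ lies in the H\"older space $C^s[0,1]$, then $g\in\cB^s_{1/s}(L')$.
\item If $f_j$ is bounded and its reflection is $C^s$ on a ball of fixed radius around $x_0$, then \eqref{eq:holder} holds.
\end{enumerate}
\end{prop}

Smoothness of the reflection generally imposes boundary conditions. Part (ii) shows that none are needed for the integrated error of univariate H\"older components.

Consider the normal regression example of \citet{MN}, in which the covariates are independent and uniform on $[-1,1]$ and $\mu(x)=x_1^2+x_2+e^{x_3}+\sin(\pi x_4)$. Let $m^*$ be the best linear predictor, and rescale the covariates to $[0,1]$. Then (A1)--(A4) hold with $S=\{1,3,4\}$. Suppose that the parametric fit satisfies (A5) with $\varrho_n\to0$, and take $\lambda=\eps_n/\kappa\to0$. With probability tending to one, the adjustment selects exactly $x_1,x_3,x_4$, although $x_1$ has coefficient zero in $m^*$. Its divergence is $O(\eps_n^{4s/(2s+1)})$ for every $s<\nu$.

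\begin{Rem}
The constant $\kappa$ need not be known to run the algorithm. Any $\lambda\le1$ with $\lambda/\eps_n\to\infty$ meets the condition on the threshold for large $n$.
\end{Rem}

\section{Concluding remarks}\label{sec:con}
\begin{itemize}
\item With a dictionary of higher-order heat kernels, stagewise minimization needs only one stopping threshold to adapt its bandwidths across locations and components and to select variables. The argument does not depend on the shrinkage sequence, because the controlled quantities are convex.
\item The results have the following limits.
\begin{itemize}
\item Adaptation is proved only for $s<\nu$. For the Gaussian kernel, the statistical rates therefore cover $d=1$ and $1/2<s<1$.
\item For nonquadratic losses, we do not know whether the closeness condition in (A4) can be removed.
\item The size of $S$ is bounded, the error bounds hold with high probability, and the constants are not calibrated for practical use.
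\end{itemize}
\item The residual-weighted words and the multiplicative adjustment of \citet{MN} are not covered. We identify which counts $\mathcal{C}_j$ vanish, but do not describe the distribution of the others.
\end{itemize}

\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{Lem}{0}
Positive constants $c,C$ may change from line to line. The exponent $N$ is fixed and as large as needed.

\subsection{Kernel estimates}
\begin{Lem}\label{lem:ker}
Let $0<h\le1$, $\phi=\phi_{z,h}$ and $g\in L_2(\D)$.
\begin{enumerate}[label=(\alph*)]
\item $\|K_h(\cdot,z)\|_2\asymp h^{-d/2}$ and $\sum_{1\le h|\omega|\le8\sqrt d}\ip{\phi}{e_\omega}^2\ge c$. The $x$-derivatives of order $l\ge0$ of $\phi$, $h\partial_z\phi$ and $h\partial_h\phi$ are bounded by $C_lh^{-d/2-l}(1+|x-z|/h)^{-N}$.
\item For $a>0$ and an integer $l\ge1$, the kernel of $(a^{2\nu}A)^lK_a$ is bounded by $C_la^{-d}(1+|x-z|/a)^{-N}$. Moreover,
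\[
\|(a^{2\nu}A)^lK_ag\|_\infty\le C_la^{-d/2}\|g\|_*,\qquad \|K_ag\|_\infty\le C\min(a,1)^{-d/2}\|g\|_*.
\]
\item $\|g\|_{H^{-\sigma}}\le C\|g\|_*$ and $\|g-K_hg\|_\infty\le Ch^\vartheta\|g\|_{H^\sigma}$.
\item If $h'\le1$ and $|z-z'|+|h-h'|\le th$ with $t\le1/2$, then $|\ip{g}{\phi-\phi_{z',h'}}|\le Ct\|g\|_*$.
\item $|\ip{vg}{\phi}-v(z)\ip{g}{\phi}|\le Ch^\vartheta\|v\|_{H^\sigma}\|g\|_*$. In particular, $\|vg\|_*\le C\|v\|_{H^\sigma}\|g\|_*$.
\end{enumerate}
\end{Lem}
\begin{proof}
For bandwidths at most $1$, each kernel is a sum of translates of a scaled Schwartz function, centered at the reflected images $z'$ of $z$. These images satisfy $|x-z'|\ge|x-z|$ for $x\in\D$, which gives the pointwise upper bounds. For $a\ge1$ and $l\ge1$, the cosine series has no constant term and decays exponentially in $a$.

Since $\cos^2t+\cos^22t\ge c$, summing over $\omega\in[\lceil1/h\rceil,4\lceil1/h\rceil]^d$ gives $\sum e_\omega(z)^2\ge ch^{-d}$. This proves the lower bounds in (a). Hence $\|g\|_*\asymp\sup_{a\le1}a^{d/2}\|K_ag\|_\infty$. The rest of (b) follows from the uniform boundedness of $K_a$ on $L_\infty$ and the factorization $K_a=K_{a'}K_{a'}$, where $a'^{2\nu}=a^{2\nu}/2$.

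For the first part of (c), use $\sum_{|\omega|\le2^i}\ip{g}{e_\omega}^2\le C\|K_{2^{-i}}g\|_2^2\le C2^{id}\|g\|_*^2$ and $2\sigma>d$. The second part is the Cauchy--Schwarz inequality for the cosine series.

Let $\psi$ have a smooth reflection and let $a\le1$. The identity $\psi=K_a\psi+\int_0^{a^{2\nu}}e^{-tA}A\psi\,dt$ and (b) give
\begin{equation}\label{eq:pair}
|\ip{g}{\psi}|\le Ca^{-d/2}\big(\|\psi\|_1+a^{2\nu}\|A\psi\|_1\big)\|g\|_*.
\end{equation}
Taking $a=h$ and using (a) proves (d).

For (e), let $\|v\|_{H^\sigma}=1$, and let $v_{(i)}$ be the part of $v$ with $2^i\le1+|\omega|<2^{i+1}$. Its derivatives of order $l$ are at most $C2^{i(l-\sigma)}$ in $L_2$ and $C2^{i(l-\vartheta)}$ in $L_\infty$. If $2^ih\le1$, apply \eqref{eq:pair} to $\{v_{(i)}-v_{(i)}(z)\}\phi$ with $a=h$. The resulting bound is $Ch2^{i(1-\vartheta)}\|g\|_*$. If $2^ih>1$, apply it to $v_{(i)}\phi$ with $a=2^{-i}$, and estimate the $L_1$-norms by Cauchy--Schwarz. The bound is $C2^{-i\vartheta}\|g\|_*$, and $v_{(i)}(z)\ip{g}{\phi}$ obeys the same bound. Summing over $i$ proves (e).
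\end{proof}

\subsection{Proof of Lemma \ref{lem:step}}
By homogeneity, take $\alpha=1$. Put $g'=2g-\phi$, so that $\|g'\|_*\le3M$. In terms of the bilinear form associated with the energy,
\[
\cE_w(g)-\cE_w(g-\phi)=\cE_w(g',\phi).
\]

\emph{Freezing the weight.} For $a>0$, put $\bar a=(a^{2\nu}+h^{2\nu})^{1/(2\nu)}$. Since $K_aK_h=K_{\bar a}$, Lemma \ref{lem:ker} gives
\[
|Q_a\phi(x)|\le Ch^{d/2}(a/\bar a)^{6\nu}\bar a^{-d}(1+|x-z|/\bar a)^{-N},\qquad |Q_ag'|\le CMa^{-d/2}.
\]
By \eqref{eq:W1}, $w(z,a)$ is nondecreasing and concave in $a^{-2\nu}$. Thus
\begin{equation}\label{eq:growth}
w(z,a)\le\max(1,h/a)^{2\nu}w(z,h).
\end{equation}
It follows that
\begin{multline*}
\int_0^\infty\!\!\int_\D w(z,a)\Big(1+\frac{|x-z|}{a}\Big)^{2\nu}|Q_ag'||Q_a\phi|\,dx\,\frac{da}{a}\\
\le CMw(z,h)\int_0^\infty\Big(\frac ha\Big)^{d/2}\Big(\frac a{\bar a}\Big)^{2\nu}\frac{da}{a}\le CMw(z,h).
\end{multline*}
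Together with \eqref{eq:W2}, this proves (i). It also gives
\begin{equation}\label{eq:freeze}
|\cE_w(g',\phi)-\cE_{w(z,\cdot)}(g',\phi)|\le CM\delta w(z,h).
\end{equation}

\emph{Comparing with wider words.} Put $t_0=h^{2\nu}$, $T_t=e^{-tA}$ and $D(t)=\ip{g'}{(1-T_t)\phi}$, where $T_\infty$ is the projection onto constants. We claim that, for small $\delta$,
\begin{equation}\label{eq:D}
D(t)\ge c\min(1,t/t_0),\qquad 0<t\le\infty.
\end{equation}
Expanding the square gives
\[
2(1-\|T_t\phi\|_2)-\ip{\phi}{(1-T_t)\phi}=\ip{\phi}{T_t(1-T_t)\phi}+(1-\|T_t\phi\|_2)^2.
\]
By the spectral lower bound in Lemma \ref{lem:ker}(a), the right side is at least $c_0\min(1,t/t_0)$ with $c_0=c_0(d,\nu)$. Here we use its first term for $t\le t_0$ and its second term for $t\ge t_0$.

Now $T_t\phi=\|T_t\phi\|_2\phi_{z,a}$ with $a^{2\nu}=t_0+t$. If $a\le h/\delta$, the hypothesis gives $\ip{g}{T_t\phi}\le\|T_t\phi\|_2+\delta$. Otherwise, Lemma \ref{lem:ker}(b) and $h\le\delta$ give $|\ip{g}{T_t\phi}|\le CM\delta^{d/2}$. Since $\ip{g}{\phi}\ge1-\delta$, both cases yield
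\[
D(t)\ge c_0\min(1,t/t_0)-CM\delta^{1/2}.
\]
This proves \eqref{eq:D} for $t\ge t_1=\delta^{1/4}t_0$. For smaller $t$, note that $D(0)=0$ and $|D''(t)|=|\ip{g'}{A^2T_t\phi}|\le CMt_0^{-2}$. Hence
\[
D(t)/t\ge D(t_1)/t_1-CMt_1t_0^{-2}\ge(c_0-CM\delta^{1/4})/t_0,
\]
which completes the proof of \eqref{eq:D}.

\emph{Conclusion.} Expand in the cosine basis, use \eqref{eq:W1}, and substitute $y=a^{2\nu}|\pi\omega|^{2\nu}$. The rapid decay of the coefficients of $\phi$ justifies Fubini's theorem, and we obtain
\begin{align*}
\cE_{w(z,\cdot)}(g',\phi)&=\frac1{2\nu}\int_0^\infty\!\!\int D(t/y)\,\Pi_z(dt)\,y^5e^{-2y}\,dy\\
&\ge c\int\min(1,t/t_0)\,\Pi_z(dt)\ge cw(z,h).
\end{align*}
For small $\delta$ this exceeds the error in \eqref{eq:freeze}, proving (ii). \qed

\subsection{Admissible weights and the proof of Lemma \ref{lem:besov}}
For $y\in\D$ and $a>0$, put $F_{y,a}(x,h)=1+\{\delta(a+|x-y|)/h\}^{2\nu}$.

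\begin{Lem}\label{lem:w}
For a finite sum with $c_l>0$, and for $0<\gamma<1$, the weights
\[
\Big(1+\sum_lc_l/F_{y_l,a_l}\Big)^{-1}\qquad\text{and}\qquad h^{-2\nu}F_{y,a}^{\gamma-1}
\]
are $\delta$-admissible.
\end{Lem}
\begin{proof}
Each $F^{1/(2\nu)}$ is at least $1$ and is $(\delta/h)$-Lipschitz in $x$. Hence $F(x,h)/F(z,h)\in[1/\Theta,\Theta]$, where $\Theta=(1+\delta|x-z|/h)^{2\nu}$. This property passes to positive combinations and to powers with exponent in $[-1,1]$. By convexity, $\Theta-1\le\delta(1+|x-z|/h)^{2\nu}$, which proves \eqref{eq:W2}.

For \eqref{eq:W1}, fix $x$ and put $\zeta=h^{-2\nu}$. The reciprocal of the first weight has the form $1+\sum_lc_l/(1+t_l\zeta)$ with $t_l>0$. It has negative derivative away from its poles. Its zeros are simple and negative: one lies to the left of all poles, and one lies between each consecutive pair. Partial fractions therefore express the weight as $1-\sum_lb_l/(\zeta+\zeta_l)$ with $b_l,\zeta_l>0$. It is positive at $\zeta=0$. So \eqref{eq:W1} holds with density $\sum_lb_le^{-t\zeta_l}$ and an atom at infinity.

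The second weight has the form $\zeta(1+t_1\zeta)^{\gamma-1}$. Its derivative is $\gamma(1+t_1\zeta)^{\gamma-1}+(1-\gamma)(1+t_1\zeta)^{\gamma-2}$, the Laplace transform of a positive density. Integrating from $\zeta=0$ gives \eqref{eq:W1}.
\end{proof}

We now prove Lemma \ref{lem:besov}. The cosine expansion and Lemma \ref{lem:ker}(b) give
\begin{equation}\label{eq:boxes}
\sum_Ra_R(r)^2\asymp\Big\|r-\int r\Big\|_2^2,\qquad a_R(r)\le C\|r\|_*.
\end{equation}
In particular $\|g-\int g\|_2\le C$. The weight $w=1$ settles the case $\|r\|_*\ge1$, so let $\eps=\|r\|_*\in(0,1)$.

Define $i_*$ by $2^{di_*}=\eps^{-\beta}$ and put $x_R=a_R(g)/\eps$. For $0<t\le p$, H\"older's inequality gives
\[
\sum_{R:\,i_R=i}x_R^t\le C\eps^{-\beta}2^{(i-i_*)d(1-t/\beta)}.
\]
Use an exponent $t<\beta$ for $i\le i_*$ and the exponent $p$ for $i>i_*$. This yields
\begin{equation}\label{eq:sum}
\sum_R(1+|i_R-i_*|)\min(x_R^t,x_R^p)\le C_t\eps^{-\beta},\qquad 0<t<\beta.
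\end{equation}

Since $2-\beta=2s\beta/d$ and $s<\nu$, we can choose $\gamma$ with $2-\beta<\gamma<\min(2,2\nu\beta/d)$. Let $\mathcal F$ consist of $\D$ and the finitely many cubes with $x_R>1$. Put $c_\D=\eps^{-\gamma}$, and $c_R=x_R^\gamma$ for the other cubes in $\mathcal F$. With $y_R$ the center of $R$, take
\[
w=\Big(1+\sum_{R\in\mathcal F}c_R/F_R\Big)^{-1},\qquad F_R=F_{y_R,2^{-i_R}}.
\]
Then $w\le1$ everywhere, $w\le C/c_R$ on the box of $R\in\mathcal F$, and $w\le C\eps^\gamma$ for $h\ge1/2$. By the hypothesis and \eqref{eq:sum},
\begin{equation}\label{eq:Er}
\cE_w(r)\le C\eps^\gamma+C\eps^2\sum_R\min(x_R^2,x_R^{2-\gamma})\le C\eps^{2-\beta}.
\end{equation}

Call a cube $R'$ \emph{bad} if $w<1/2$ somewhere on its box. For a bad cube,
\[
1\le\sum_{R\in\mathcal F}n(R,R'),\qquad n(R,R')=\min\Big(1,\sup_{\text{box of }R'}c_R/F_R\Big).
\]
Fix $R\in\mathcal F$ and put $\ell=c_R^{1/(2\nu)}\ge1$. For $R'$ of level $i$, the supremum is at most $C\ell^{2\nu}\{2^{i-i_R}+2^i\operatorname{dist}(y_R,R')\}^{-2\nu}$. Since $2\nu>d$,
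\[
\sum_{R':\,i_{R'}=i}n(R,R')\le C\ell^d\min\{1,(\ell2^{i_R-i})^{2\nu-d}\}.
\]
The sum over $i>i_*$ is at most $C\ell^d\{1+(i_R-i_*)_++\log\ell\}$. Choose $t$ with $\gamma d/(2\nu)<t<\beta$. The last bound is at most $C(1+|i_R-i_*|)x_R^t$ for $R\ne\D$, and at most $C\eps^{-\beta}$ for $R=\D$. There are at most $2\eps^{-\beta}$ cubes with level $i\le i_*$. By \eqref{eq:sum}, there are therefore at most $C\eps^{-\beta}$ bad cubes.

The bad cubes contribute at most $C\eps^{2-\beta}$ to the sum in \eqref{eq:boxes}. The other cubes contribute at most $2\cE_w(r)$. Now use \eqref{eq:Er} and $2-\beta=4s/(2s+d)$. \qed

\subsection{Lemmas for Theorem \ref{thm:path} and their proofs}
It suffices to prove Theorems \ref{thm:path}--\ref{thm:sel} under the second alternative of (A4). To see this, suppose that they hold under this alternative with a constant $\kappa_1$, and let $b(t)=t^2/2$. Subtract $m^*$ from $Y$ and $\widehat m$, and multiply both results and $\lambda$ by $t\in(0,1]$. The selected words do not change, and the iterates are multiplied by $t$. The new problem has $m^*=0$ and divergence at most $Ct^2$. Fix $t$ with $Ct^2\le\kappa_1$, and take $\kappa=t\kappa_1$.

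We assume the second alternative from now on. Constants do not depend on $\kappa$. The symbol $o(1)$ denotes a quantity that tends to zero as $\kappa\to0$, uniformly over all problems with the given $(b,d,\nu,\sigma,L)$ and over all words and stages. Since $\eps_n\le\kappa$,
\[
\eps_nh_n^{-d/2}=o(1),\qquad 1/\log n=o(1),\qquad h_n^\sigma\le C\eps_n.
\]

\begin{Lem}\label{lem:prob}
With probability at least $1-1/n$, the bounds
\begin{gather*}
|P_n[(Y-\mu)\phi]|+\sup_{\|\rho\|_{\cH}\le1}|(P_n-P)[\rho(X^S)\phi]|\le C\eps_n,\\
|(P_n-P)[b''(\eta^*)\phi^2]|\le C\eps_nh_n^{-d/2}
\end{gather*}
hold for $\phi=1$ and all $\phi=\phi_{z,h}(X^j)$ with $j\le J$, $z\in\D$ and $h\in[h_n,1]$. On the same event, for every $j$, each point of $\D$ is within $C\eps_n^{2/d}$ of some $X_i^j$.
\end{Lem}
\begin{proof}
We use Bernstein's inequality in a Hilbert space \citep{Pi}. If $Z_1,\dots,Z_n$ are independent copies of $Z$ and $\mathbb{E}\|Z\|^l\le l!\,V^2B^{l-2}$ for all $l\ge2$, then, with probability at least $1-2e^{-t}$,
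\[
\|(P_n-P)Z\|\le C(V\sqrt{t/n}+Bt/n).
\]
As $\sigma>d/2$, evaluation at $x$ is represented by some $k_x\in\cH$ with $\|k_x\|_{\cH}\le C$. For $Z=(Y-\mu)\phi$ and $Z=\phi k_{X^S}$, we may take $V=C$ and $B=Ch_n^{-d/2}$. For $Z=b''(\eta^*)\phi^2$, we may take $V=Ch_n^{-d/2}$ and $B=Ch_n^{-d}$.

Take $t=C\log(nJ)$ and a union bound over $j$ and a grid of mesh $n^{-4}$ in $(z,h)$. The words are $Cn^{3/2}$-Lipschitz in $(z,h)$ for the supremum norm, and $P_n|Y-\mu|\le Cn$ with probability at least $1-1/(3n)$. This extends the bounds to all $(z,h)$. Finally, a cube of volume $C\eps_n^2$ contains no $X_i^j$ with probability at most $(nJ)^{-C/L}$. A union bound over a partition into such cubes proves the last claim.
\end{proof}

For additive $r$, put
\[
\Psi(r)=D_U(\mu,u^{-1}(\eta^*-r)),\qquad \rho=b'(\eta^*)-b'(\eta^*-r),\qquad G(\psi)=P[\rho\psi].
\]
The function $\Psi$ is convex, and $G$ is its derivative at $r$. Write $\cE_\sigma$ for the energy with weight $h^{-2\sigma}$, and let
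\[
\mathcal A=\{r\text{ additive}:\ \Psi(r)\le\kappa,\ \cE_\sigma(r_j)\le\cE_\sigma(f_j)+1\text{ for }j\in S\}.
\]
Define $\bar b=\int_0^1b''(\eta^*-tr)\,dt$ and $v=\bar bq$, so that $\rho=\bar br$. Let $v_j$ and $v_{jl}$ be the Lebesgue marginals of $v$. If $\psi$ depends only on block $j\in S$, then $G(\psi)=\ip{g_j}{\psi}$, where
\begin{equation}\label{eq:gj}
g_j=v_jr_j+\tilde g_j,\qquad \tilde g_j=r_0v_j+\sum_{l\in S\setminus\{j\}}\int v_{jl}(\cdot,y)r_l(y)\,dy.
\end{equation}
Put $G_*=\max_{j\in S}\|g_j\|_*$.

\begin{Lem}\label{lem:add}
Uniformly over $r\in\mathcal A$:
\begin{enumerate}[label=(\alph*)]
\item $\Psi(r)\asymp\|r\|_2^2$ and $\|r\|_\infty=o(1)$;
\item $\bar b$, $v$ and $\rho$ are bounded in $\cH$, $v\ge c$, and $1/v_j$ is bounded in $H^\sigma$;
\item $\|\tilde g_j\|_{H^\sigma}\le C\|r\|_{H^{-\sigma}}$ and $\|r\|_*\le CG_*$.
\end{enumerate}
\end{Lem}
\begin{proof}
(a) The functions $\eta^*$ and $r-r_0$ are uniformly bounded. By convexity, $b(\eta^*-t)-b(\eta^*)+b'(\eta^*)t\ge c|t|$ for $|t|\ge1$. Hence $|r_0|\le C$, and Taylor's formula gives $\Psi(r)\asymp\|r\|_2^2$. For every $h\le1$, Lemma \ref{lem:ker} gives $\|r_j\|_\infty\le Ch^{-d/2}\kappa^{1/2}+Ch^\vartheta$. Also $|r_0|\le C\kappa^{1/2}$. Thus $\|r\|_\infty=o(1)$.

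(b) The sequence $a_\omega=(1+|\omega|)^{-2\sigma}$ on $\mathbb Z^d$ satisfies $a*a\le Ca$, and so do its tensor powers. By Cauchy--Schwarz, $H^\sigma$ and $\cH$ are therefore algebras. We also use the standard composition estimate \citep[Section 5.3]{RS}: for $\sigma>d/2$ there is an integer $l$ such that $\|F\circ g\|_{H^\sigma}\le C\|F\|_{C^l(\R)}$, uniformly over real $g$ in a bounded subset of $H^\sigma$.

For additive $\eta$ with bounded component norms, it follows that $e^{it\eta}=e^{it\eta_0}\prod_je^{it\eta_j}$ has $\cH$-norm at most $C(1+|t|)^{l|S|}$. Cut off a smooth function $F$ outside a fixed interval containing the range of $\eta$, and apply Fourier inversion. This gives $\|F(\eta)\|_{\cH}\le C_F$. The bounds on $\bar b$, $v$ and $\rho$ follow. Since $v\ge c$, the composition estimate also applies to $1/v_j$.

(c) The first bound follows from \eqref{eq:gj}, because $v_{jl}$ is bounded in $H^\sigma\otimes H^\sigma$. For the second, let $\psi$ be additive with $\|\psi\|_{H^\sigma}\le1$. Since $c\le v\le C$, the Riesz theorem gives an additive $\chi$ with $\|\chi\|_2\le C$ such that $\int v\chi g=\int\psi g$ for all additive $g\in L_2$. Testing with functions of block $j$ gives
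\[
v_j\chi_j=\psi_0+\psi_j-\chi_0v_j-\sum_{l\in S\setminus\{j\}}\int v_{jl}(\cdot,y)\chi_l(y)\,dy.
\]
Hence $\|\chi_j\|_{H^\sigma}\le C$ by (b). Testing with $g=r$ and using Lemma \ref{lem:ker}(c), we get $|\int\psi r|=|G(\chi)|\le CG_*$. Thus $\|r\|_{H^{-\sigma}}\le CG_*$. Finally, apply Lemma \ref{lem:ker}(e) to $r_j=(g_j-\tilde g_j)/v_j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:path}}
Work on the intersection of the events in (A5) and Lemma \ref{lem:prob}. We first analyze one stage at which $r=f-\xi_k'\in\mathcal A$, and write $\Gamma=\Gamma_k$.

\emph{The empirical minimization.} The current predictor is $\eta'=\eta^*-r+(\widehat m-m^*)$. For $\phi\in\cD$, put
\[
\widehat G(\phi)=P_n[(Y-b'(\eta'))\phi],\qquad V(\phi)=P[b''(\eta^*)\phi^2]\asymp1.
\]
Lemma \ref{lem:prob} gives $P_n\phi^2\le C$. Together with Lemma \ref{lem:add}(b) and (A5), it gives
\begin{equation}\label{eq:Ghat}
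\widehat G(\phi)=G(\phi)+O(\eps_n).
\end{equation}
Since $|G(\phi)|\le C\|r\|_\infty\|\phi\|_1$ and $\|\phi\|_1\|\phi\|_\infty\le C$, we have $|\widehat G(\phi)|\|\phi\|_\infty=o(1)$.

The convex function $\alpha\mapsto\widehat L(\eta'+\alpha\phi)$ has derivative $-\widehat G(\phi)$ at zero. For $|\alpha|\le2|\widehat G(\phi)|/V(\phi)$ we have $\|\eta'+\alpha\phi-\eta^*\|_\infty=o(1)$, so its second derivative on this interval is $(1+o(1))V(\phi)$. Its minimizer therefore exists and equals $(1+o(1))\widehat G(\phi)/V(\phi)$. Consequently,
\begin{equation}\label{eq:Gamma}
\Gamma=(1+o(1))\max_{\phi\in\cD}|\widehat G(\phi)|/\sqrt{V(\phi)}.
\end{equation}

\emph{The decrease controls the error.} For $h\ge h_n$, round $z$ to a design point and round $h$ up to $\mathbb H$. Both changes are $o(h)$. Lemma \ref{lem:ker}(d), \eqref{eq:Ghat} and \eqref{eq:Gamma} give
\[
|\ip{g_j}{\phi_{z,h}}|\le C(\Gamma+\eps_n)+o(1)G_*.
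\]
For $h<h_n$, Lemma \ref{lem:ker}(c) and $\|g_j\|_{H^\sigma}\le C$ give
\[
|\ip{g_j}{\phi_{z,h}}|\le Ch_n^{d/2}\|g_j\|_\infty\le C\sup_{z'}|\ip{g_j}{\phi_{z',h_n}}|+Ch_n^\sigma.
\]
Taking suprema, absorbing $o(1)G_*$ and applying Lemma \ref{lem:add}(c), we obtain
\begin{equation}\label{eq:control}
\|r\|_*\le CG_*\le C(\Gamma+\eps_n).
\end{equation}

Suppose now that $\Gamma\ge\lambda$, so that $\eps_n\le\kappa\Gamma$. Let $(\alpha,\phi)$ be the selected pair. The preceding estimates give
\begin{equation}\label{eq:opt}
\begin{gathered}
G(\phi)=(1+o(1))\alpha V(\phi),\qquad \alpha^2V(\phi)=(1+o(1))\Gamma^2,\\
|G(\psi)|\le(1+o(1))\Gamma\sqrt{V(\psi)}\quad\text{for }\psi\in\cD.
\end{gathered}
\end{equation}

\emph{Irrelevant words are not selected.} Let $\psi$ be a word of block $j\notin S$. By (A3), Lemma \ref{lem:add}(b) and \eqref{eq:control},
\[
\Big|\int r\bar b\,\{q(\cdot\mid x)-q\}\Big|\le C\kappa\|r\|_{H^{-\sigma}}=o(1)\Gamma.
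\]
Hence $G(\psi)=G(1)P\psi+o(1)\Gamma$. Similarly, $V(\psi)=(1+o(1))V(1)P\psi^2$. By Lemma \ref{lem:ker}(a), the variance of $\psi(X^j)$ is at least $L^{-1}\sum_{\omega\ne0}\ip{\psi}{e_\omega}^2\ge c$. Thus $|P\psi|\le(1-c)(P\psi^2)^{1/2}$. Applying \eqref{eq:opt} to the constant word gives
\[
|G(\psi)|/\sqrt{V(\psi)}\le(1-c+o(1))\Gamma.
\]
For the selected word this ratio is $(1+o(1))\Gamma$. So $\phi\ne\psi$ when $\kappa$ is small, and $r-\alpha\phi$ is again additive. Taylor's formula and \eqref{eq:opt} also give
\begin{equation}\label{eq:gain}
\Psi(r)-\Psi(r-\alpha\phi)=\alpha G(\phi)-\tfrac12(1+o(1))\alpha^2V(\phi)\ge\Gamma^2/4.
\end{equation}

\emph{Narrow words do not increase the energy.} By \eqref{eq:control} and \eqref{eq:opt}, $\|r\|_*\le M|\alpha|$ with $M$ independent of $\kappa$. Take $\delta$ from Lemma \ref{lem:step} for this $M$. Suppose that $\phi=\phi_{z,h}$ belongs to block $j\in S$ and that $h\le h_1$, where $h_1\le\delta$ is to be chosen. Put $\eps'=(h_1/\delta)^\vartheta+o(1)$. For $a\in[h,h/\delta]$,
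\[
G(\phi_{z,a})=v_j(z)\ip{r_j}{\phi_{z,a}}+O(\eps'\Gamma),\qquad V(\phi_{z,a})=v_j(z)+O(\eps').
\]
The first relation follows from \eqref{eq:gj}, Lemma \ref{lem:ker}(e), and $|\ip{\tilde g_j}{\phi_{z,a}}|\le C\Gamma a^{d/2}$. The second holds because $b''(\eta^*)q=(1+o(1))v$ and $v_j$ is H\"older continuous of order $\vartheta$.

By Lemma \ref{lem:ker}(d), the last inequality in \eqref{eq:opt} extends from the grid to all these $\phi_{z,a}$. Therefore
\[
\ip{r_j}{\phi}/\alpha=1+O(\eps'),\qquad |\ip{r_j}{\phi_{z,a}}/\alpha|\le1+O(\eps').
\]
Choose first $h_1$ and then $\kappa$ so that these errors are at most $\delta$. Lemma \ref{lem:step}(ii) then shows that $\cE_w(r_j)$ does not increase.

\emph{Induction.} If instead $h>h_1$, Lemma \ref{lem:step}(i) and \eqref{eq:growth} bound the increase of $\cE_w(r_j)$ by $Ch_1^{-2\nu}\bar w\Gamma^2$. A constant word, or a word from another block, leaves $r_j$ unchanged. By \eqref{eq:gain}, there is thus a $C_0$, independent of $\kappa$, such that adding the selected word increases neither $\Psi$ nor any of the functions
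\[
\Lambda_{j,w}(r)=\cE_w(r_j)+C_0\bar w\Psi(r).
\]
Here $j\in S$, and $w$ ranges over the $\delta$-admissible weights with $\cE_w(f_j)<\infty$.

All these functions are convex, and shrinkage replaces $r$ by $(1-\pi_k)r+\pi_kf$. Hence the inequalities
\begin{equation}\label{eq:inv}
\Psi(r)\le\Psi(f),\qquad \Lambda_{j,w}(r)\le\Lambda_{j,w}(f)
\end{equation}
are preserved by shrinkage, and by adding a word whenever $r\in\mathcal A$. They hold initially, when $r=f$. Take $\kappa\le1/C_0$. Then \eqref{eq:inv} with $w=h^{-2\sigma}$, together with $\Psi(f)\le\kappa$, implies $r\in\mathcal A$. By induction, \eqref{eq:control} and \eqref{eq:inv} hold up to and including the stopping stage. This proves \eqref{eq:path}.

Finally, put $\Psi_k=\Psi(f-\xi_k)$. As long as the algorithm continues, $0\le\Psi_k\le\Psi_{k-1}+\pi_k\Psi(f)-\lambda^2/4$. Since $\pi_k\to0$, it must stop. \qed

\subsection{Proof of Theorem \ref{thm:rate}}
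Put $r=f-\widehat\xi$. At the stopping stage, \eqref{eq:path} gives $\|r\|_*\le C\lambda$. Part (i) follows from Lemma \ref{lem:besov} and $D_U(\mu,\widehat\mu)\le C(r_0^2+\sum_j\|r_j\|_2^2+\eps_n^2)$.

For (ii), fix $\sigma'\in(d/2,\min(\sigma,s))$ and put $h_*=\lambda^{2/(2s+d)}$. By Lemma \ref{lem:w}, the weight
\[
w(x,h)=h^{-2\nu}F_{x_0,h_*}(x,h)^{\sigma'/\nu-1}\asymp h^{-2\sigma'}(h_*+h+|x-x_0|)^{2\sigma'-2\nu}
\]
is admissible, and $\bar w\le1$. Outside the region in \eqref{eq:holder} we have $w\le Ch^{-2\sigma'}$, so this part contributes at most $C$ to $\cE_w(f_j)$. Since $\sigma'<s<\nu-d/2$, the region itself contributes at most
\[
C\int_0^\infty h^{2s-2\sigma'}(h_*+h)^{2\sigma'-2\nu+d}\,\frac{dh}h=Ch_*^{2s+d-2\nu}.
\]
By \eqref{eq:path}, $\cE_w(r_j)\le C\lambda^2h_*^{-2\nu}$.

The cosine series of $r_j$ converges absolutely and has no constant term. Thus $r_j(x_0)=c_\nu\int_0^\infty Q_h^2r_j(x_0)\,dh/h$ for a constant $c_\nu$. By Lemma \ref{lem:ker}(b), the range $h\ge h_*$ contributes at most $C\lambda h_*^{-d/2}$. For the remaining range, the kernel bound gives
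\[
\int_0^{h_*}\!\!\int_\D\frac{Q_h(x_0,x)^2}{w(x,h)}\,dx\,\frac{dh}h\le Ch_*^{2\nu-2\sigma'}\int_0^{h_*}h^{2\sigma'-d}\,\frac{dh}h\le Ch_*^{2\nu-d}.
\]
By Cauchy--Schwarz, this range contributes at most $C\cE_w(r_j)^{1/2}h_*^{\nu-d/2}\le C\lambda h_*^{-d/2}$. Since $\lambda h_*^{-d/2}=\lambda^{2s/(2s+d)}$, the result follows. \qed

\subsection{Proof of Theorem \ref{thm:sel}}
(i) The second inclusion is part of Theorem \ref{thm:path}. If $j\in S$ and $\mathcal{C}_j=0$, then $\widehat f_j=0$, and \eqref{eq:path} gives $\|f_j\|_*\le C\lambda$.

(ii) If $f=0$, then $G=0$ at the first stage. By \eqref{eq:Ghat} and \eqref{eq:Gamma}, $\Gamma_1\le C\eps_n<\lambda$ for small $\kappa$.

(iii) Let $k\le\widehat I$, and let $G$ be the derivative of $\Psi$ at $r=f-\xi_k'$. Apply the tangent inequality at $r$ to the points $f-\xi_{k-1}$ and $0$, with weights $1-\pi_k$ and $\pi_k$. This gives $\Psi(r)\le(1-\pi_k)\Psi_{k-1}+\pi_kG(f)$. Lemma \ref{lem:ker}(c) and \eqref{eq:control} give $|G(f)|\le C\Gamma_k$. By \eqref{eq:gain} and $\Gamma_k\ge\lambda$,
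\[
\Psi_k\le(1-\pi_k)\Psi_{k-1}+C\pi_k^2-\lambda^2/8.
\]
Drop the last term. Since $(k+1)(k+1+\tau)\le(k+\tau)^2$ for $\tau\ge2$, induction gives $\Psi_k\le C\tau^2/(k+\tau)$. Now take $k_0=\lceil C'\tau/\lambda\rceil$ with $C'$ large. Every stage after $k_0$ lowers $\Psi_k$ by at least $\lambda^2/16$. If $\widehat I>k_0$, then $\widehat I\le k_0+16\Psi_{k_0}/\lambda^2\le C\tau/\lambda$.

(iv) For $k\le\widehat I$, Lemma \ref{lem:besov} and \eqref{eq:path} give $\Psi_{k-1}\le C\Gamma_k^{2-\beta}$. Then \eqref{eq:gain} yields
\begin{equation}\label{eq:rec}
\Psi_k\le\Psi_{k-1}-c\Psi_{k-1}^{1+d/(2s)}.
\end{equation}
Thus $\Psi_k^{-d/(2s)}$ grows by at least a constant at each stage, and $\Psi_k\le Ck^{-2s/d}$. Put $k_0=\lceil\lambda^{-\beta}\rceil$. If $\widehat I>k_0$, then $\widehat I\le k_0+4\Psi_{k_0}/\lambda^2\le C\lambda^{-\beta}$. \qed

\subsection{Proof of Corollary \ref{cor:mp}}
The maximum is attained, because $\ip{r}{\phi_{z,h}}\to0$ uniformly in $z$ as $h\to0$ for every $r\in L_2$. Each coefficient satisfies $|\alpha|=\|r^{(k-1)}\|_*$, so Lemma \ref{lem:step} applies with $M=1$. A word with $h\le\delta$ does not increase $\cE_w$. Any other word increases it by at most $C\bar w\alpha^2$. Each step lowers the squared $L_2$-norm by $\alpha^2$, so $\cE_w(r^{(k)})\le\cE_w(g)+C\bar w\|g\|_2^2$.

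Lemma \ref{lem:besov} and $|\int r|\le C\|r\|_*$ now give $\|r^{(k)}\|_2^2\le C\|r^{(k)}\|_*^{2-\beta}$. Hence $\|r^{(k)}\|_2^2$ satisfies the recursion \eqref{eq:rec}. \qed

\subsection{Proof of Proposition \ref{prop:ex}}
On reflected functions, $Q_h$ is convolution with a scaled Schwartz function whose moments of order less than $6\nu$ vanish. Taylor's formula and the rapid decay of this function give (iii).

In (i), the vanishing moments give the standard bound $\|Q_hg\|_p\le Ch^s$. Put $a=2^{-i-2}$. On the boxes of level $i$ we have $Q_h=(h/a)^{6\nu}K_{a'}Q_a$ with $a'\asymp a$. By Jensen's inequality,
\[
a_R(g)^p\le C2^{-idp/2}\int_\D a^{-d}\{1+\operatorname{dist}(x,R)/a\}^{-N}|Q_ag(x)|^p\,dx.
\]
Summing over the cubes of level $i$ proves (i).

In (ii), the case $s\le1$ follows from (i). For $s>1$, extend $g$ to a function in $C^s(\R)$. This extension differs from the reflection by a Lipschitz function that vanishes on $[0,1]$. Hence
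\[
|Q_hg(x)|\le Ch^s+Ch\{1+\min(x,1-x)/h\}^{-N}.
\]
For $p=1/s$, the $\ell_p$-norm of $(a_R(g))$ at level $i$ is therefore at most $C2^{-i/2}+C2^{-3i/2}$, as required. \qed

\end{document}
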